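\documentclass[10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\q}{\mathbf{q}}

\begin{document}

\title{Distributed Parameter Estimation with Quantized Communication over Anonymous Directed Networks: Optimal Universal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of the sample mean estimate over a fixed, strongly connected directed sensor network with synchronous, noiseless, quantized links. For labeled nodes that know the network size, Zhu, Soh and Xie obtained a mean square error $O(\log K/K)$ after $K$ rounds. Here the nodes are identical, use private randomness, and know neither the network size, their out-degrees, nor the range of the data. In each round a node broadcasts one of $M\geq2$ symbols and observes only the sum of its neighbors' symbols. For every $\beta\in[0,1/3]$ we give a two-stage algorithm whose mean square error is at most $M^{-\beta K+o(K)}$ and whose error is almost surely at most $M^{-(1/2-\beta)K+o(K)}$ on every such network. We prove that these pairs of exponents cannot be improved by any algorithm that must attain them on all networks, where the mean square error is taken in the worst case over bounded data. In particular, the best topology-independent mean square exponent is exactly $1/3$, the best almost sure exponent is exactly $1/2$, and no algorithm attains both.
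\end{abstract}

\section{Introduction}
A basic task of a sensor network is to estimate a parameter that every node measures with noise. Without a fusion center, the nodes have to reproduce the centralized estimate, typically the sample mean, by talking to their neighbors.

Three features of ad hoc networks make this difficult. Bandwidth is small, so messages are quantized. Links may work in one direction only, so a node cannot tell how many others hear it. Finally, inexpensive nodes are often deployed with identical programs, without labels or any information about the network.

Zhu, Soh and Xie \cite{ZSX} dealt with the first two features, and pointed out that the order of their convergence rate is the same on all topologies. This paper determines the best rates with that property when all three features are present.

\subsection{Related work}
Consensus iterations with a fixed probabilistic quantizer generally miss the average \cite{ACR}. Fang and Li \cite{FL} removed this error on undirected graphs by averaging the states over time. The algorithm of \cite{ZSX} extends the idea to strongly connected digraphs. After $K$ rounds its mean square error is $O(\log K/K)$, and its error is almost surely $O(K^{-1/2}\log K\sqrt{\log\log K})$ in the general case \cite[Theorems 4 and 5]{ZSX}. Each node must know its own index and the number $n$ of nodes, and it sends $n+1$ quantized values per round.

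Dynamic encoders give exponential convergence on undirected graphs, at a rate governed by the spectrum of the network \cite{CBZ,LFXZ}. On unbalanced digraphs, exact convergence with a prescribed number of bits was obtained in \cite{LMS}, with a sublinear rate, and recently in \cite{MORC} by coordinated zooming. Both use the out-degrees, and \cite{MORC} also uses a bound on the diameter. If the topology is known, pipelined aggregation followed by a broadcast computes sums at a rate that does not vanish as $n$ grows \cite{GK,ZS}. Sums over networks with superimposed signals are treated in \cite{ZPGS}.

For anonymous nodes, the obstacle is that several nodes may behave as one \cite{Ang,BV}. Without out-degrees, no deterministic broadcast algorithm computes the average \cite{HT}. Randomization breaks such symmetries, but when $n$ is unknown the nodes can never be certain of success \cite{IR}. The closest work in this setting is that of Charron-Bost and Lambein-Monette \cite{CBLM}. For data in a known interval, their quantized algorithm reaches a preset accuracy $\varepsilon$ with probability $1-\eta$ in $O(n\varepsilon^{-2}\log(1/\eta))$ rounds. One-bit computation in anonymous dynamic networks is studied in \cite{BDV}, where the concern is the number of rounds as a function of $n$.

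Information-theoretic lower bounds for averaging and summation appear in \cite{SEG,XR,ZS}. They concern a given, known network, and so do not measure the cost of being unsure how many nodes there are.

\subsection{Summary of contributions}
We consider identical randomized nodes on a fixed, synchronous, strongly connected digraph, each sending one $M$-ary symbol per round over noiseless links. The case $M=2$ is one bit per round.

First, we replace the polynomial rates of \cite{ZSX} by exponential rates whose exponents do not depend on the network. For any chosen $\beta\in[0,1/3]$, the mean square error is at most $M^{-\beta K+o(K)}$ and the error is almost surely at most $M^{-(1/2-\beta)K+o(K)}$ (Theorems~\ref{thm:ms} and \ref{thm:as}). No labels, out-degrees, size bound, data bound or statistical model of the quantization error are needed. The main tool is a test that checks all provisional labels for duplicates at once, so that its error exponent does not shrink with $n$.

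Second, we prove a matching converse (Theorem~\ref{thm:region}). An almost sure exponent $a$ and a worst-case mean square exponent $b$ can be guaranteed together on all networks if and only if
\[
a+b\leq \tfrac12\quad\text{and}\quad b\leq\tfrac13 .
\]
To our knowledge, neither this trade-off nor a positive topology-independent mean square exponent for such nodes has appeared before. The results are asymptotic in $K$, and individual networks may admit larger exponents.

Section~\ref{sec:problem} states the model. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:opt} gives the converse. Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\emph{Notation:} Logarithms, entropy $H$, mutual information $I$ and relative entropy $D(\cdot\|\cdot)$ are taken to base $M$, and a digit is a base-$M$ digit. We write $\Lambda_k\triangleq\sum_{j=1}^k j^6$, with $\Lambda_0=0$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $M$.

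\section{Problem formulation}\label{sec:problem}
Each of $n\geq2$ nodes holds a noisy measurement $y_i\in\mathbb{R}$ of a parameter $\theta$. All nodes want the sample mean $\hat\theta\triangleq n^{-1}\sum_i y_i$. As in the analysis of \cite{ZSX}, the vector $\mathbf{y}$ is regarded as given, and probabilities refer to the randomness of the algorithm unless stated otherwise.

The links form a digraph $\G=(\mathcal{V},\mathcal{E})$ without self-loops. Node $i$ hears its neighbors $\N_i\triangleq\{j:(j,i)\in\mathcal{E}\}$. Node indices are used only in the analysis.

\emph{Assumption 1:} $\G$ is fixed and strongly connected.

\subsection{Quantized communication}
In round $t=1,2,\dots$, node $i$ broadcasts a symbol $q_i(t)\in\{0,\dots,M-1\}$ and receives
\[
s_i(t)=\sum_{j\in\N_i}q_j(t).
\]
Its estimate after $K$ rounds is $x_i(K)$.

\emph{Assumption 2:} The nodes have independent seeds $\zeta_i$, uniform on $[0,1]$, and
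\begin{align*}
q_i(t)&=\varphi_t\bigl(y_i,\zeta_i,s_i(1),\dots,s_i(t-1)\bigr),\\
x_i(K)&=\psi_K\bigl(y_i,\zeta_i,s_i(1),\dots,s_i(K)\bigr),
\end{align*}
where the measurable maps $\varphi_t,\psi_K$ are the same for all nodes and all graphs.

An \emph{algorithm} is a choice of these maps.

\begin{remark}
Any such algorithm can be run in the setting of \cite{ZSX}. The probabilistic quantizer with step $\Delta$ leaves the values $0,\Delta,\dots,(M-1)\Delta$ unchanged, and a node that receives its neighbors' values can add them.
\end{remark}

\subsection{Universal exponents}
Let $e(K)\triangleq\max_i|x_i(K)-\hat\theta|$.

\begin{definition}\label{def:ach}
A pair $(a,b)\in[0,\infty)^2$ is \emph{achievable} if there is one algorithm such that, on every graph satisfying Assumption~1,
\begin{align}
&\limsup_{K\to\infty}\frac{\log e(K)}{K}\leq-a\quad\text{a.s., for every }\mathbf{y},\label{eq:defas}\\
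&\limsup_{K\to\infty}\frac1K\log\sup_{\|\mathbf{y}\|_\infty\leq \bar y}\E\{e^2(K)\}\leq-b\label{eq:defms}
\end{align}
for every finite $\bar y>0$.
\end{definition}

\subsection{Preliminaries}
We use three standard flooding routines. They depend on an integer $k$ and are correct whenever $k\geq n$.

\textsc{Or} lasts $k$ rounds. A node sends $1$ if its input bit is $1$ or it has received a positive sum during the call, and $0$ otherwise. Every node learns the disjunction of the inputs.

\textsc{Max} finds the largest of the nodes' $w$-bit words by $w$ calls of \textsc{Or}, starting from the top bit. A node whose bit is $0$ when the result is $1$ contributes zeros from then on.

\textsc{Rank} makes $k$ calls of \textsc{Max} on the keys of the nodes not yet ranked, the others contributing zero. Unranked nodes that hold the maximum in the $J$-th call take label $J$. Two nodes get the same label exactly when their keys agree. With $w$-bit keys this lasts $wk^2$ rounds.

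The converse uses a familiar change-of-measure inequality.

\begin{lemma}\label{lem:kl}
Let $P,Q$ be probability measures and $\mathcal{A}$ an event with $Q(\mathcal{A})\geq1-\eta$ and $P(\mathcal{A})\leq\delta\in(0,1]$. Then $D(Q\|P)\geq(1-\eta)\log(1/\delta)-1$.
\end{lemma}
\begin{IEEEproof}
Apply data processing to the indicator of $\mathcal{A}$, whose entropy is at most $\log2\leq1$.
\end{IEEEproof}

\section{Distributed estimation algorithm over anonymous directed topologies}\label{sec:alg}
Fix $\beta\in[0,1/3]$ and put $\alpha\triangleq1/2-\beta$, so that $2\alpha\geq\beta$. Time is divided into frames $k=1,2,\dots$, and in frame $k$ the nodes act as if $n\leq k$. Node $i$ enters the frame with a provisional label $\ell_i\in\{1,\dots,k\}$, initially $1$. The first stage tries to separate nodes that share a label. The second stage adds up the next block of digits of the measurements. Refining random names and restarting the computation that depends on them is a known device \cite{DEMST}. What matters here is the exact number of rounds spent on each part.

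The duration of every step depends only on $k$, $M$ and $\beta$, so the nodes stay synchronized. If $k<n$ or labels are repeated, an instruction may be undefined. A node then sends zeros for the rest of the step and uses a default result, with $1$ as the default label. The descriptions below refer to $k\geq n$.

\subsection{Summation with provisional labels}\label{sub:sum}
A frame opens with the routine \textsc{Table}. During $k$ rounds, node $j$ sends $1$ in the $\ell_j$-th round and $0$ otherwise. Node $i$ thus learns the number $d_{iJ}$ of its neighbors with label $J$. By $k^2$ calls of \textsc{Max} on $k$-bit words, all nodes learn
\[
B_{IJ}\triangleq\max\{d_{iJ}:\ell_i=I\},\qquad \max\emptyset\triangleq0 .
\]
The labels in use are those with a nonzero row. Let $m$ be their number. The digraph on these labels with an edge from $J$ to $I$ when $B_{IJ}>0$ is a quotient of $\G$, so it is strongly connected. All nodes renumber the labels as $1,\dots,m$ by increasing distance to the smallest label in use, with ties broken by the old values. After this,
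\begin{equation}\label{eq:parent}
p(J)\triangleq\min\{I:B_{IJ}>0\}<J,\qquad 2\leq J\leq m .
\end{equation}
Nodes with label $1$ are called \emph{roots}. The labeling is \emph{equitable} if $d_{iJ}=B_{\ell_iJ}$ for all $i,J$. If the labels are distinct, the labeling is equitable and $\mathbf{B}=[B_{IJ}]$ is the adjacency matrix of $\G$.

The routine $\textsc{Sum}(w)$ is defined when all entries of $\mathbf{B}$ are $0$ or $1$. Node $i$ has an integer input $u_i$. Put $z\triangleq M^k$, $w'\triangleq w+k^2$, $\Theta_1\triangleq1$ and
\[
\Theta_J\triangleq\sum_{I:\,B_{IJ}=1}z^{I-p(J)},\qquad J\geq2 .
\]
Then $\Theta_J\equiv1\pmod z$, so $\Theta_J$ is invertible modulo $M^{w'}$. In $w'$ rounds node $i$ sends the digits of an integer $X_i\in[0,M^{w'})$, least significant first. Roots take $X_i=0$. A node with label $I\geq2$ takes the solution of
\begin{equation}\label{eq:X}
\Theta_IX_i\equiv z^{k-p(I)}u_i+z^{I-p(I)}\sum_{j\in\N_i}X_j\pmod{M^{w'}}.
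\end{equation}
This rule is causal. Numbering the rounds of the call from $1$, we have $\sum_{j\in\N_i}X_j=\sum_tM^{t-1}s_i(t)$, and $M$ divides $z^{I-p(I)}$ by \eqref{eq:parent}. Hence $X_i\bmod M^t$ is determined by $s_i(1),\dots,s_i(t-1)$. In particular, the system \eqref{eq:X} has exactly one solution. A root $\rho$ outputs
\[
u_\rho+\Bigl\lfloor z^{1-k}\sum_{j\in\N_\rho}X_j\Bigr\rfloor\pmod{M^w}.
\]
Solving a linear system one digit at a time is the idea behind \cite{Erc,Dix}. Here it lets the network imitate aggregation along a tree, although no node can separate its neighbors' signals.

\begin{lemma}\label{lem:sum}
Let $k\geq n$, let the labeling be equitable, and let $\mathbf{B}$ have entries in $\{0,1\}$. For each root $\rho$ there are integers $\pi_i$, independent of the inputs, and a set $\mathcal{R}$ with exactly one node of each label, such that $\rho$ outputs $\sum_i\pi_iu_i\bmod M^w$ and
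\begin{enumerate}
\item[i)] $\sum_{i:\ell_i=J}\pi_i\equiv1\pmod{M^w}$ for every label $J$;
\item[ii)] modulo $z$, $\pi_i\equiv1$ for $i\in\mathcal{R}$ and $\pi_i\equiv0$ for $i\notin\mathcal{R}$.
\end{enumerate}
If the labels are distinct, the output is $\sum_iu_i\bmod M^w$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sum}.
\end{IEEEproof}

When the labels are distinct, the routine \textsc{Relay} delivers the digits $c_1,\dots,c_w$ of the root's output to all nodes in $w+k$ rounds. Put $c_t=0$ for other $t$. Let $h_i$ be the distance from the root to $i$, which everyone can read from $\mathbf{B}$. Node $i$ sends $c_{t-h_i}$ in round $t$. A non-root node receives $\sum_{j\in\N_i}c_{t-h_j}$, where $h_j\geq h_i-1$ with equality at least once. This is a known positive multiple of $c_{t-h_i+1}$ plus digits it has already decoded. So it obtains $c_{t-h_i+1}$ in time to send it in round $t+1$.

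\subsection{Distributed generation of the labels}
The first stage consists of trials. In each trial, node $i$ draws a fresh uniform integer $\xi_i\in[0,M^{k^3})$, whose vector of $k^3$ digits we denote by $\boldsymbol{\xi}_i$. There are two cases.

\emph{Case I: all entries of $\mathbf{B}$ are $0$ or $1$.} Every node broadcasts the digits of $\xi_i$ and forms
\begin{equation}\label{eq:check}
u_i=\sum_{j\in\N_i}\xi_j-o_{\ell_i}\xi_i,\qquad o_J\triangleq\sum_IB_{IJ}.
\end{equation}
The nodes run $\textsc{Sum}(k^3)$, and a root raises an alarm if its output is nonzero. With distinct labels, $o_{\ell_i}$ is the out-degree of $i$ and the $u_i$ sum to zero. The trial tests this identity at a random point, in the manner of \cite{Fre}.

\emph{Case II: some entry is at least $2$.} Let $J$ be the first column with such an entry. The nodes with label $J$ broadcast $\boldsymbol{\xi}_j$, and then the integer $\|\boldsymbol{\xi}_j\|_2^2$ written with $k^3+k^2$ digits. The others send zeros. Node $i$ raises an alarm if
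\begin{equation}\label{eq:sphere}
d_{iJ}\sum_j\|\boldsymbol{\xi}_j\|_2^2\neq\Bigl\|\sum_j\boldsymbol{\xi}_j\Bigr\|_2^2 ,
\end{equation}
where $j$ runs over its neighbors with label $J$. Both sides can be computed from the received sums. This use of strict convexity is borrowed from Behrend \cite{Beh}.

In both cases a call of \textsc{Or} announces whether there was an alarm. A trial lasts $2k^3+k^2+k$ rounds. Algorithm~\ref{alg:label} gives the whole stage.

\begin{algorithm}[!h]
\caption{Label refinement at node $i$ in frame $k$}\label{alg:label}
\begin{algorithmic}[1]
\STATE Run \textsc{Table}.
\STATE Run $t_k\triangleq\lfloor\beta k^3\rfloor+1$ trials.
\STATE Let $\xi_i^*$ be the integer drawn in the first trial with an alarm, or $0$ if there was none.
\STATE Run \textsc{Rank} with key $(\ell_i,d_{i1},\dots,d_{im},\xi_i^*)$. The result is the label for frame $k+1$.
\end{algorithmic}
\end{algorithm}

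\subsection{Design of the estimator}
The second stage, Algorithm~\ref{alg:est}, uses the labels and the table of the current frame. In place of a running average, node $i$ keeps a running sum $A_i$ with geometrically decreasing weights. It also stores the number $D_i$ of digits processed, the frame $\kappa_i$ of its last restart, and the number $m_i$ of labels it saw in that frame. These variables and the estimate are initially $0$. The estimate changes only at the end of a frame. Let $L_k\triangleq\lfloor\alpha k^6\rfloor$.

\begin{algorithm}[!h]
\caption{Estimation at node $i$ in frame $k$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Raise a flag if $m\neq m_i$, $m>\kappa_i$ or $|y_i|\geq\kappa_i$. Run \textsc{Or} on the flags.
\STATE If the result is $1$, restart: $\kappa_i\gets k$, $m_i\gets m$, $D_i\gets0$, $A_i\gets0$.
\STATE Put $\tilde y_i\gets(y_i+\kappa_i)/(2\kappa_i)$, $D_i\gets D_i+L_k$ and $u_i\gets\lfloor M^{D_i}\tilde y_i\rfloor\bmod M^{L_k}$.
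\STATE Run $\textsc{Sum}(L_k+k)$ and \textsc{Relay}. Call the result $S_i$.
\STATE $A_i\gets A_i+M^{-D_i}S_i$.
\STATE Let $x_i$ be the point of $[-k,k]$ nearest to $\kappa_i(2A_i/m-1)$.
\end{algorithmic}
\end{algorithm}

\subsection{Summary of the algorithm}
Frame $k$ runs Algorithm~\ref{alg:label} and then Algorithm~\ref{alg:est}. The trials take $t_k(2k^3+k^2+k)$ rounds, and Algorithm~\ref{alg:est} takes $2L_k+k^2+4k$. The keys are padded to a fixed length of $O(k^3)$ bits, so \textsc{Table} and \textsc{Rank} take $O(k^5)$. Since $2\alpha+2\beta=1$, the frame lasts at least $k^6$ and at most $k^6+O(k^5)$ rounds. Thus, if exactly $k$ frames are complete after $K\geq1$ rounds,
\begin{equation}\label{eq:time}
k\leq(7K)^{1/7},\qquad \Lambda_k\geq K-O(K^{6/7}).
\end{equation}

Asymptotically, the rounds are split four ways. A fraction $\beta$ carries fresh random digits and another $\beta$ checks them. A fraction $\alpha$ collects the data and another $\alpha$ returns the result.

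\section{Convergence analysis of the proposed algorithm}\label{sec:conv}
We first bound the time until the labels are distinct, and then the estimation error. Assumptions 1 and 2 are in force throughout. Let
\[
k_0\triangleq\max\{n,\lfloor\|\mathbf{y}\|_\infty\rfloor+1\},
\]
and let $k_*$ be the first frame $k\geq k_0$ that starts with distinct labels.

\subsection{Convergence analysis of Algorithm~\ref{alg:label}}
\begin{lemma}\label{lem:trial}
Let $k\geq n$ and let the labeling be equitable.
\begin{enumerate}
\item[i)] A trial has an alarm only if two nodes with the same label drew different integers.
\item[ii)] If the labels are not distinct, then, given the past, a trial has no alarm with probability at most $nM^{-k^3}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:trial}.
\end{IEEEproof}

\begin{theorem}\label{thm:label}
Almost surely $k_*<\infty$, and all frames from $k_*$ on have distinct labels. For every $k\geq0$,
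\begin{equation}\label{eq:tail}
\PP\{k_*>k\}\leq M^{-\beta\Lambda_k+2k_0k^6}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:label}.
\end{IEEEproof}

\subsection{Convergence analysis of Algorithm~\ref{alg:est}}
The nodes never learn $k_*$. The restart rule nevertheless discards everything that was computed under a wrong guess.

\begin{lemma}\label{lem:error}
At the end of frame $k$, every estimate is within $k+k_0$ of $\hat\theta$. If $k\geq k_*$, every estimate is within
\[
2kM^{k-\alpha(\Lambda_k-\Lambda_{k_*-1})}
\]
of $\hat\theta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:error}.
\end{IEEEproof}

\subsubsection{Mean square performance}
A late restart leaves little time for the data, but by \eqref{eq:tail} it is correspondingly unlikely.

\begin{theorem}\label{thm:ms}
Let $\beta\in[0,1/3]$. Under Assumptions 1 and 2, for all $\mathbf{y}$ and all $K\geq1$,
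\[
\E\{e^2(K)\}\leq M^{-\beta K+Ck_0K^{6/7}}.
\]
\end{theorem}
\begin{IEEEproof}
Let $k$ be the number of complete frames. For $1\leq s\leq k$, apply \eqref{eq:tail} to $\PP\{k_*=s\}\leq\PP\{k_*>s-1\}$. By Lemma~\ref{lem:error} and $2\alpha\geq\beta$, the event $\{k_*=s\}$ contributes at most
\begin{multline*}
4k^2M^{2k-2\alpha(\Lambda_k-\Lambda_{s-1})}M^{-\beta\Lambda_{s-1}+2k_0k^6}\\
\leq4k^2M^{2k}M^{-\beta\Lambda_k+2k_0k^6}
\end{multline*}
to the expectation. Adding the contribution of $\{k_*>k\}$ gives
\[
\E\{e^2(K)\}\leq\bigl(4k^3M^{2k}+(k+k_0)^2\bigr)M^{-\beta\Lambda_k+2k_0k^6}.
\]
The claim follows from \eqref{eq:time}.
\end{IEEEproof}

\subsubsection{Almost sure performance}
Along a single sample path, the frames before $k_*$ cost only a constant factor.

\begin{theorem}\label{thm:as}
Let $\beta\in[0,1/3]$. Under Assumptions 1 and 2, for every $\mathbf{y}$, almost surely,
\[
e(K)\leq M^{-(1/2-\beta)K+CK^{6/7}}\quad\text{for all large }K.
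\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:label}, $\Lambda_{k_*-1}$ is almost surely finite, and hence at most $K^{6/7}$ for large $K$. Now combine Lemma~\ref{lem:error} with \eqref{eq:time}.
\end{IEEEproof}

\begin{remark}\label{rem:labels}
Suppose that, as in \cite{ZSX}, the nodes know $n$ and their indices. They can adopt the indices as labels at the start of frame $n$. Then $k_*=k_0$ surely. With $\beta=0$, Lemma~\ref{lem:error} gives $e(K)\leq M^{-K/2+CK^{6/7}}$ on every sample path, once $K$ exceeds a threshold depending only on $k_0$ and $M$. The mean square exponent is then at least $1$.
\end{remark}

\section{Optimality of the convergence exponents}\label{sec:opt}
We now show that the four-way split of the rounds is unavoidable. The lower bound holds for a larger class of algorithms: a node may know its in-degree and see the symbol on each incoming link separately, in a fixed order.

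Let $r\geq1$ and $n=3r+1$. The graph $\G_n$ has nodes $0,1,\dots,n-1$ and edges $(i-1,i)$ and $(i,0)$ for $1\leq i\leq n-1$. It is a directed path in which node $0$ hears everyone. For $1\leq j\leq n-2$, the graph $\G_n^j$ is obtained by deleting the edge $(j,j+1)$ and adding a node $j'$ with edges $(j-1,j')$ and $(j',j+1)$. So node $0$ hears $j$, while node $j+1$ hears its twin $j'$. All these graphs are strongly connected, and the original nodes keep their in-degrees and link orders.

Call the data \emph{admissible} if $y_0-3n(n+1)\in[0,1]$ and all other measurements lie in $[0,1]$.

\begin{lemma}\label{lem:converse}
Fix an algorithm of the larger class, $K\geq1$, $\varepsilon\in(0,1/(3n)]$ and $\delta\in(0,1]$. Let $\eta$ be the probability that $e(K)>\varepsilon$ on $\G_n$ when the data are uniform on the admissible set. Suppose that $\PP\{e(K)\geq1\}\leq\delta$ on every $\G_n^j$, for all admissible data. Then
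\begin{multline}\label{eq:converse}
2(1-\eta)\Bigl(\log\frac1{3n\varepsilon}+\log\frac1\delta\Bigr)\\
\leq K+4+\frac{K+\log(2+1/\varepsilon)}{r}.
\end{multline}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

The proof finds a node of the path whose $K$ symbols must do four separate jobs. They reveal its own measurement and pass the mean to its successor. They also contain enough fresh randomness to expose a twin of the node, and enough evidence to expose a twin of its predecessor. This yields our main result.

\begin{theorem}\label{thm:region}
Let $M\geq2$. Under Assumptions 1 and 2, a pair $(a,b)\in[0,\infty)^2$ is achievable in the sense of Definition~\ref{def:ach} if and only if
\[
a+b\leq\tfrac12\quad\text{and}\quad b\leq\tfrac13 .
\]
The region is the same if the nodes see their incoming links separately.
\end{theorem}
\begin{IEEEproof}
Sufficiency follows from Theorems~\ref{thm:ms} and \ref{thm:as} with $\beta=b$.

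Conversely, let an algorithm of the larger class achieve $(a,b)\neq(0,0)$. By \eqref{eq:defms}, Markov's inequality and the Borel--Cantelli lemma, \eqref{eq:defas} also holds with $\bar a\triangleq\max\{a,b/2\}>0$ in place of $a$. Take $0<a'<\bar a$. Take $0<b'<b$, or $b'=0$ if $b=0$. Fix $r$, and put $\varepsilon=M^{-a'K}$ and $\delta=M^{-b'K}$. For large $K$ the hypotheses of Lemma~\ref{lem:converse} hold by \eqref{eq:defms}, and $\eta\to0$ by dominated convergence. Dividing \eqref{eq:converse} by $K$ and letting $K\to\infty$ gives
\[
2(a'+b')\leq1+(1+a')/r .
\]
As $r$, $a'$ and $b'$ are arbitrary, $\bar a+b\leq1/2$. This says that $a+b\leq1/2$ and $3b/2\leq1/2$.
\end{IEEEproof}

\begin{remark}
With one bit per round, the best mean square rate valid on all networks is thus $2^{-K/3+o(K)}$. By Remark~\ref{rem:labels}, giving up the labels and the knowledge of $n$ costs at least a factor of three in this exponent.
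\end{remark}

\section{Conclusions and Future Works}\label{sec:end}
Identical randomized nodes with no knowledge of the network can compute the sample mean over any fixed, synchronous, strongly connected digraph at an exponential rate that does not depend on the graph. We have found all pairs of almost sure and worst-case mean square exponents that can be guaranteed in this way.

The frame lengths were chosen to keep the proofs short. The bound of Theorem~\ref{thm:ms} is informative only when $K$ is at least of order $k_0^7$, and we make no claim about short runs. The memory of a node grows with $K$, so the question of small memory raised in \cite{ZSX} is not settled here. It would also be of interest to find the best exponent when the squared error is averaged over Gaussian measurements. Our converse gives a node and its twin the same measurement, and does not cover that criterion.

\appendices

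\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
Consider, modulo $M^{w'}$, the linear system
\begin{equation}\label{eq:V}
\Theta_{\ell_i}V_i\equiv u_i+\sum_{j\in\N_i,\ \ell_j\geq2}z^{\ell_i-p(\ell_j)}V_j,\qquad i\in\mathcal{V}.
\end{equation}
The exponents are nonnegative, because $j\in\N_i$ implies $B_{\ell_i\ell_j}=1$. Call $j$ a \emph{child} of $i$ if $j\in\N_i$, $\ell_j\geq2$ and $p(\ell_j)=\ell_i$. Modulo $z$, which divides $M^{w'}$, the system reads
\begin{equation}\label{eq:tree}
V_i\equiv u_i+\sum_{j\text{ child of }i}V_j .
\end{equation}
By \eqref{eq:parent}, a child of $i$ has a larger label than $i$. So \eqref{eq:tree} is unitriangular when the nodes are sorted by label. The determinant of \eqref{eq:V} is therefore $1$ modulo $z$ and is coprime to $M$. Hence \eqref{eq:V} has a unique solution, and $V_\rho\equiv\sum_i\pi_iu_i$ for integers $\pi_i$ independent of the inputs.

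We check that $\rho$ outputs $V_\rho$. Multiplying \eqref{eq:V} by $z^{k-p(\ell_i)}$ shows that the numbers $z^{k-p(\ell_i)}V_i$ at non-roots, together with $0$ at roots, solve \eqref{eq:X}. By uniqueness they are congruent to the $X_i$. Every non-root neighbor $j$ of $\rho$ has $p(\ell_j)=1$. So $X_j$ is divisible by $z^{k-1}$, and $X_j/z^{k-1}\equiv V_j$ modulo $M^{w'}/z^{k-1}=M^{w+k}$. By \eqref{eq:V} at $i=\rho$, the output is $V_\rho\bmod M^w$.

i) Let the inputs depend only on the labels, say $u_i=\bar u_{\ell_i}$. By the same determinant argument, the system
\[
\Theta_I\bar V_I\equiv\bar u_I+\sum_{J\geq2:\,B_{IJ}=1}z^{I-p(J)}\bar V_J,\qquad1\leq I\leq m,
\]
has a solution modulo $M^{w'}$. By equitability, $V_i=\bar V_{\ell_i}$ solves \eqref{eq:V}. Add the $m$ congruences. By the definition of $\Theta_J$, the sum $\sum_{J\geq2}\Theta_J\bar V_J$ appears on both sides, which leaves $\bar V_1\equiv\sum_I\bar u_I$. Taking $\bar u$ to be the indicator of a label gives i).

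ii) Let $\mathcal{R}$ consist of $\rho$ and its descendants. A node with label $p(J)$ has exactly one child with label $J$, since $B_{p(J)J}=1$ and the labeling is equitable. Nodes with other labels have no such child. By induction on $J$, the set $\mathcal{R}$ has exactly one node with label $J$, and it is reached from $\rho$ by exactly one chain of children. Expanding \eqref{eq:tree} gives $V_\rho\equiv\sum_{i\in\mathcal{R}}u_i\pmod z$ for all inputs, which is ii).

The last assertion of the lemma follows from i).

\section{Proof of Lemma~\ref{lem:trial}}\label{app:trial}
\underline{\emph{Case I.}} Fix any root. By Lemma~\ref{lem:sum} and \eqref{eq:check}, its output is $\sum_j\gamma_j\xi_j\bmod M^{k^3}$, where
\[
\gamma_j=\sum_{i:\,j\in\N_i}\pi_i-o_{\ell_j}\pi_j .
\]
For each label $J$, equitability and Lemma~\ref{lem:sum}~i) give
\[
\sum_{j:\ell_j=J}\gamma_j=\sum_i\pi_iB_{\ell_iJ}-o_J\sum_{j:\ell_j=J}\pi_j\equiv o_J-o_J=0
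\]
modulo $M^{k^3}$. So the output vanishes whenever $\xi_j$ depends only on $\ell_j$. This proves i).

If the labels are not distinct, then $\mathcal{R}\neq\mathcal{V}$. By strong connectivity, some $j\notin\mathcal{R}$ has $c$ edges into $\mathcal{R}$, with $1\leq c\leq n$. Lemma~\ref{lem:sum}~ii) gives $\gamma_j\equiv c\pmod{M^k}$. Since $c\leq k<2^k$, each prime factor of $M$ divides $c$ fewer than $k$ times, and therefore divides $\gamma_j$ exactly as often as it divides $c$. Thus $\gcd(\gamma_j,M^{k^3})\leq c\leq n$. Given the other draws, at most $n$ of the $M^{k^3}$ values of $\xi_j$ make the output zero. This proves ii).

\underline{\emph{Case II.}} The difference of the two sides of \eqref{eq:sphere} is the sum of $\|\boldsymbol{\xi}_j-\boldsymbol{\xi}_{j'}\|_2^2$ over unordered pairs of neighbors of $i$ with label $J$. So $i$ raises an alarm exactly when two such neighbors drew different integers, which gives i). Some node has at least two such neighbors, and their draws agree with probability $M^{-k^3}$. This gives ii).

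\section{Proof of Theorem~\ref{thm:label}}\label{app:label}
In a frame $j\geq n$, \textsc{Rank} is correct and the key contains the old label. So nodes with different labels keep different labels, and the number of labels does not decrease. In particular, distinct labels stay distinct.

Say that a frame $j\geq k_0$ \emph{stalls} if it starts with a repeated label and does not increase the number of labels. If the labeling is not equitable, two nodes with the same label have different counts in their keys, so the frame does not stall. If it is equitable and some trial has an alarm, two nodes with the same label have different $\xi^*$ by Lemma~\ref{lem:trial}~i), and again the frame does not stall. By Lemma~\ref{lem:trial}~ii) and $n\leq j\leq M^j$, the probability of a stall, given the earlier frames, is at most
\begin{equation}\label{eq:stall}
M^{-(j^3-j)t_j}\leq\min\bigl\{M^{-(j^3-j)},\,M^{-\beta j^6+j^4}\bigr\}.
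\end{equation}
The first bound is summable, so almost surely only finitely many frames stall. The number of labels can increase at most $n-1$ times. Hence $k_*<\infty$ almost surely.

If $k<k_0$, then $\Lambda_k\leq k_0k^6$ and \eqref{eq:tail} is trivial. Let $k\geq k_0$ and suppose $k_*>k$. Frame $k$ starts with at most $n-1$ labels, so all but at most $n-2$ of the frames $k_0,\dots,k-1$ stall. These stalled frames form a subset of $\{1,\dots,k\}$ that omits at most $2k_0$ elements. There are at most $2^k$ such subsets. For each of them, multiply the second bound in \eqref{eq:stall} over its elements by successive conditioning. This gives
\[
\PP\{k_*>k\}\leq2^kM^{-\beta\Lambda_k+2\beta k_0k^6+k^5}.
\]
Since $\beta\leq1/3$ and $k+k^5\leq k_0k^6$, \eqref{eq:tail} follows.

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}
The first bound holds because $|x_i|\leq k$ and $|\hat\theta|<k_0$.

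Consider the variables just after line~2 of Algorithm~\ref{alg:est} in frame $k_*$. We claim that every $m_i$ equals $n$, that all $\kappa_i$ have a common value $\kappa$ with $n\leq\kappa\leq k_*$ and $\|\mathbf{y}\|_\infty<\kappa$, and that frame $\kappa$ started with distinct labels.

In frame $k_*$ all nodes compute $m=n$. If they restart, the claim holds with $\kappa=k_*\geq k_0$. Otherwise no flag was raised, so $m_i=n$, $\kappa_i\geq n$ and $|y_i|<\kappa_i$ for every $i$. From frame $n$ on, \textsc{Or} is correct, so any restart is made by all nodes together. Hence the last restart frames $\kappa_i$ have a common value $\kappa$. Since $\kappa\geq n$, \textsc{Table} was correct in frame $\kappa$, and it reported $m_i=n$ labels. This proves the claim.

All frames from $\kappa$ on therefore have distinct labels, and there is no restart after frame $\kappa$. In each such frame $j$, we have $\sum_iu_i<nM^{L_j}\leq M^{L_j+j}$. So \textsc{Sum} and \textsc{Relay} give every node the exact sum. The $u_i$ are consecutive blocks of digits of $\tilde y_i\in(0,1)$. At the end of frame $k\geq k_*$, every node thus holds
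\[
A=\sum_iM^{-D}\lfloor M^D\tilde y_i\rfloor,\qquad D=\sum_{j=\kappa}^kL_j .
\]
Consequently $|\kappa(2A/n-1)-\hat\theta|\leq2\kappa M^{-D}$. Projection onto $[-k,k]$, which contains $\hat\theta$, does not increase the error. Finally, $\kappa\leq k$ and $D\geq\alpha(\Lambda_k-\Lambda_{k_*-1})-k$.

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}
The proof makes the indistinguishability arguments of \cite{Ang,IR} quantitative. The product form of the transcript and the use of the chain rule to select a node are standard in communication complexity \cite{BJKS}. Put
\[
c_\varepsilon\triangleq(1-\eta)\log\frac1{3n\varepsilon}-1,\qquad
c_\delta\triangleq(1-\eta)\log\frac1\delta-1 .
\]
Expectations and information measures refer to the run on $\G_n$ with uniform admissible data $Y_i$. The variables $T_i\triangleq(Y_i,\zeta_i)$ are independent, and for $i\geq1$ they have the uniform law $\mu$ on $[0,1]^2$. Let $\q_i$ be the word of $K$ symbols sent by node $i$, and let $\Pi\triangleq(\q_0,\dots,\q_{n-1})$.

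\emph{Step 1: the law of the transcript.}
All nodes of in-degree one run the same program. Let $\Phi(T,\q)$ be the word that such a node sends if it holds $T$ and hears $\q$. Define
\begin{align*}
g_y(\q'|\q)&\triangleq\PP\{\Phi((y,\zeta),\q)=\q'\},\\
g(\q'|\q)&\triangleq\int_0^1g_y(\q'|\q)\,\mathrm{d}y,\\
g^{(2)}(\q''|\q)&\triangleq\sum_{\q'}g(\q'|\q)\,g(\q''|\q'),
\end{align*}
where $\zeta$ is uniform on $[0,1]$. By induction on the rounds, a run on any graph produces given words if and only if every node, when fed the given words of its neighbors, produces its own given word. Let $\chi(T_0,\Pi)$ be the indicator of this condition at node $0$. Given $T_0$, the probability of $\Pi$ on $\G_n$ is then
\begin{equation}\label{eq:law}
\chi(T_0,\Pi)\prod_{i=1}^{n-1}g(\q_i|\q_{i-1}).
\end{equation}

Let $\mathcal{A}\triangleq\{x_0(K)\geq3n+2\}$. This event is determined by $(T_0,\Pi)$ in the same way on $\G_n$ and on each $\G_n^j$. For admissible data, $\hat\theta\geq3n+3$ on $\G_n$ and $\hat\theta\leq3n+1$ on $\G_n^j$. So $\mathcal{A}$ has probability at least $1-\eta$ on $\G_n$. On $\G_n^j$ it has probability at most $\delta$, under any distribution of admissible data independent of the seeds.

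In Steps 2--5, $v$ is any index with $2\leq v\leq n-2$.

\emph{Step 2: node $v$ reveals its measurement.}
Let $T_{-v}\triangleq(T_i)_{i\neq v}$. Given $(\Pi,T_{-v})$, the law of $T_v$ is $\mu$ conditioned on $\Phi(T_v,\q_{v-1})=\q_v$. Hence $Y_v$ has conditional density $g_y(\q_v|\q_{v-1})/g(\q_v|\q_{v-1})$. The number $nx_0(K)-\sum_{i\neq v}Y_i$ is a function of $(\Pi,T_{-v})$, and it is within $n\varepsilon$ of $Y_v$ with probability at least $1-\eta$. If $Y_v$ were independent of $(\Pi,T_{-v})$, this probability would be at most $2n\varepsilon$. By Lemma~\ref{lem:kl},
\begin{equation}\label{eq:s2}
\E\log\frac{g_{Y_v}(\q_v|\q_{v-1})}{g(\q_v|\q_{v-1})}=I(Y_v;\Pi,T_{-v})\geq c_\varepsilon .
\end{equation}

\emph{Step 3: a twin of $v$.}
Run the algorithm on $\G_n^v$, with the same data distribution at the original nodes and with $Y_{v'}=Y_v$. Let $P$ be the law of $(T_0,Y_v,\Pi,\q_{v'})$ in this run. Let $Q$ be the law of $(T_0,Y_v,\Pi,\q_v)$ on $\G_n$. Under $P$, given $T_0$ and $Y_v=y$, the probability of $(\Pi,\q_{v'})$ is
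\begin{multline*}
\chi(T_0,\Pi)\,g_y(\q_v|\q_{v-1})\,g_y(\q_{v'}|\q_{v-1})\\
\times g(\q_{v+1}|\q_{v'})\prod_{i\geq1,\ i\neq v,v+1}g(\q_i|\q_{i-1}).
\end{multline*}
At $\q_{v'}=\q_v$ this is $g_y(\q_v|\q_{v-1})$ times the corresponding probability under $Q$. Lemma~\ref{lem:kl}, applied to $\mathcal{A}$, gives
\begin{equation}\label{eq:s3}
\E\log\frac1{g_{Y_v}(\q_v|\q_{v-1})}=D(Q\|P)\geq c_\delta .
\end{equation}

\emph{Step 4: a twin of $v-1$.}
Run the algorithm on $\G_n^{v-1}$, now giving the twin an independent uniform measurement. Sum over the word of the twin, which only $v$ hears. The probability of $\Pi$ given $T_0$ is then \eqref{eq:law} with $g(\q_v|\q_{v-1})$ replaced by $g^{(2)}(\q_v|\q_{v-2})$. Comparing the two laws of $(T_0,\Pi)$ on $\mathcal{A}$ by Lemma~\ref{lem:kl} gives
\begin{equation}\label{eq:s4}
\E\log\frac{g(\q_v|\q_{v-1})}{g^{(2)}(\q_v|\q_{v-2})}\geq c_\delta .
\end{equation}

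Given $(\q_{v-2},\q_v)$, the pair $(T_{v-1},T_v)$ lies in the set
\[
\{(T,T'):\Phi(T',\Phi(T,\q_{v-2}))=\q_v\},
\]
whose $\mu\times\mu$ measure is $g^{(2)}(\q_v|\q_{v-2})$. A law carried by a set of measure $\lambda$ has relative entropy at least $\log(1/\lambda)$ with respect to $\mu\times\mu$. Together with the sum of \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4}, this yields
\begin{align}
I(T_{v-1},T_v;\q_{v-2},\q_v)&\geq\E\log\frac1{g^{(2)}(\q_v|\q_{v-2})}\notag\\
&\geq c_\varepsilon+2c_\delta .\label{eq:three}
\end{align}

\emph{Step 5: node $v$ passes on the mean.}
Let $\Gamma\triangleq\lfloor\hat\theta/\varepsilon\rfloor$. The estimate $x_{v+1}(K)$ is a function of $(\q_v,T_{v+1})$, and
\[
\bigl|\Gamma-\lfloor x_{v+1}(K)/\varepsilon\rfloor\bigr|\leq1
\]
with probability at least $1-\eta$. Since $Y_0$ is uniform on an interval of length one, each value of $\Gamma$ has probability at most $n\varepsilon$ given $T_{v+1}$. If $\Gamma$ and $\q_v$ were conditionally independent given $T_{v+1}$, the displayed event would thus have probability at most $3n\varepsilon$. Lemma~\ref{lem:kl} gives $I(\Gamma;\q_v|T_{v+1})\geq c_\varepsilon$, and so
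\begin{equation}\label{eq:s5}
H(\q_v|\Gamma,T_{v+1})\leq K-c_\varepsilon .
\end{equation}

\emph{Step 6: choice of $v$.}
Let $W\triangleq(\q_0,\Gamma)$. The mean ranges over an interval of length one, so $H(W)\leq K+\log(2+1/\varepsilon)$. Split $T_1,\dots,T_{3r}$ into $r$ consecutive triples. By the chain rule, some $v\in\{2,5,\dots,3r-1\}$ satisfies
\[
I(T_{v-1},T_v,T_{v+1};W\,|\,T_1,\dots,T_{v-2})\leq H(W)/r .
\]
Put $\Xi\triangleq(W,T_1,\dots,T_{v-2},T_{v+1})$. By the independence of the $T_i$ and the chain rule, $I(T_{v-1},T_v;\Xi)\leq H(W)/r$. The word $\q_{v-2}$ is a function of $\q_0$ and $T_1,\dots,T_{v-2}$, and hence of $\Xi$. Therefore
\begin{align*}
I(T_{v-1},T_v;\q_{v-2},\q_v)&\leq I(T_{v-1},T_v;\Xi)+H(\q_v|\Xi)\\
&\leq H(W)/r+K-c_\varepsilon ,
\end{align*}
where the last step uses \eqref{eq:s5}. With \eqref{eq:three} we obtain $2c_\varepsilon+2c_\delta\leq K+H(W)/r$, which gives \eqref{eq:converse}.

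\end{document}
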